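# Co-Training and Noise: The Computational Limit of Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum and Yang showed that co-training succeeds efficiently when the two views never disagree, the base algorithms learn from positive data only, and the positive distribution is $\epsilon$-expanding with respect to the hypothesis class. For views that disagree on an $\eta$ fraction of the examples, they gave a heuristic analysis.

We determine how far their theorem extends to worst-case noise of this kind. Suppose that the hypothesis classes are closed under intersection, that at least half of the examples are positive, and that empirical risk minimization over the target class is available on each view. For constants $\epsilon\le1$ and $\eta>0$, and initial confident sets of constant mass $\rho\le1/6$, the best error that can be guaranteed efficiently is, up to absolute constant factors,
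$$\min\Big\{1,\ \big(\eta/\rho^{1+1/\alpha}\big)^{\beta}\Big\},\qquad \alpha=\log_2\frac{2+\epsilon}{2},\quad \beta=\log_2\frac{2+2\epsilon}{2+\epsilon}.$$
Thus efficient co-training tolerates only noise that is exponentially small in $1/\epsilon$, although unlimited computation gives error $O(\eta/\epsilon)$ whenever $\eta<\epsilon\rho/12$. The lower bound is unconditional for algorithms that use the two single-view learners as black boxes. It also holds for an explicit class of conjunctions, unless NP has randomized quasi-polynomial algorithms.

## 1 Introduction

Co-training [5] learns from unlabeled examples that come in two views. It starts with a small region known to be positive, and lets the classifier on each view supply training data for the other. Balcan, Blum and Yang [3] proved that this process reaches nearly all of the positive class under a mild condition on the data, called $\epsilon$-expansion. Their theorem needs expansion only for sets in the hypothesis class. On the other hand, it assumes that the two views determine the same label on every example.

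It is natural to hope that this last assumption can be relaxed. The heuristic analysis in [3, Section 4] considers views that disagree with probability $\eta$, with errors spreading evenly. It predicts that purity initially falls by about $\eta$ each time the confident set doubles. Statistically, noise is indeed mild: a search over pairs of hypotheses gives error $O(\eta/\epsilon)$ whenever $\eta$ is below a constant times $\epsilon\rho$, where $\rho$ is the mass of the initial sets. However, the appeal of co-training is that it replaces this joint search with learning on one view at a time.

We show that this replacement has an exponential cost in noise tolerance, and we find the exact exponents. Define
$$\alpha=\log_2\frac{2+\epsilon}{2},\qquad \beta=\log_2\frac{2+2\epsilon}{2+\epsilon},\qquad \Phi=\min\Big\{1,\ \big(\eta/\rho^{1+1/\alpha}\big)^{\beta}\Big\}. \tag{1}$$
For small $\epsilon$, both exponents are about $\epsilon/(2\ln 2)$. In the setting of Section 2, with $\epsilon,\rho,\eta$ fixed, we prove the following.

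- An algorithm that reaches the two classes through separate black boxes must exchange exponentially many bits with them to guarantee error $\Phi/300$, however powerful the boxes are (Theorem 1).
- Unless NP has randomized quasi-polynomial algorithms, no polynomial-time algorithm guarantees error $\Phi/300$ for a certain class of monotone conjunctions. Learning from positive data and empirical risk minimization (ERM) are both easy for this class (Theorem 2).
- Error $O(\Phi)$ is achievable with $\mathrm{poly}(1/\eta)$ calls to ERM on each view (Theorem 3).

For a small target error $\tau$, the tolerable noise rate is therefore $\Theta(\tau)^{1/\beta}\rho^{1+1/\alpha}$. When $\epsilon=0.1$, the two exponents are about $14.9$ and $15.2$. The lower bounds use worst-case noise and expansion with respect to the class. They do not conflict with the experiments in [3], which use random noise on expander graphs.

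Efficient co-training algorithms for linear separators are known under independence given the label [2], and under weak dependence for centered data with a margin [4]. Imperfect views are studied by Wang and Zhou [18]. Wei et al. [19] and Lang et al. [12] prove error bounds that allow imperfect consistency under other forms of expansion, and [12] also restricts expansion to sets that come from the hypothesis class. Those bounds apply once a classifier of small loss has been found. Our results concern the cost of finding one, and we know of no earlier computational lower bound on the noise tolerance of co-training under expansion.

The closest technical work is on almost-satisfiable Horn formulas. Zwick [20] gave a linear programming algorithm for them with an exponential loss, and Guruswami and Zhou [7] showed that this loss is necessary under the Unique Games Conjecture. From the gap example in [7] we take the idea of a chain along which the probability of being false doubles at each step. Those results count violated clauses in arbitrary formulas. Here the hard instance must have a planted target, every pair of hypotheses inside that target must expand, and no predictor of any form may be able to approximate it. We also use standard tools from hardness of approximation, namely smooth label cover [10] and biased long codes [6].

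Section 2 states the assumptions. Section 3 constructs the hard distribution and proves both lower bounds, and Section 4 gives the matching algorithm. Appendix A contains the reduction needed for Theorem 2.

## 2 Notation, Definitions, and Assumptions

Examples $\langle x_1,x_2\rangle$ are drawn from a distribution $D$ on $X_1\times X_2$. We identify a classifier with the set of points it labels positive. View $i$ has a target $c_i$ from a class $C_i$. Let $D^+$ be $D$ conditioned on $c_1(x_1)=c_2(x_2)=1$. For $S_i\subseteq X_i$, we write $\mathbf S_i$ for the event $x_i\in S_i$. Throughout,
$$0<\epsilon\le 1,\qquad 0<\rho\le 1/6,\qquad 0<\eta<1.$$
In this range $\beta\le\min(\alpha,1/2)$ and $\Phi\ge\eta$.

### 2.1 The base learning algorithms

Each view has a hypothesis class $H_i\supseteq C_i$ that contains $X_i$ and is closed under intersection. Conjunctions, $k$-CNF and axis-parallel rectangles, the examples given in [3], are all of this kind. These classes are learned from positive data by returning the smallest hypothesis that contains the sample [13].

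To handle noise we also allow an *ERM oracle* for $C_i$. Given finitely many points with real weights, it returns an $h\in C_i$ that minimizes the total weight of the points in $h$.

### 2.2 The distribution

**Definition 1** ([3]) *$D^+$ is $\epsilon$-expanding with respect to $H_1\times H_2$ if, for all sets $S_i=h_i\cap c_i$ with $h_i\in H_i$,*
$$\Pr_{D^+}(\mathbf S_1\oplus\mathbf S_2)\ \ge\ \epsilon\min\Big[\Pr_{D^+}(\mathbf S_1\wedge\mathbf S_2),\ \Pr_{D^+}(\overline{\mathbf S_1}\wedge\overline{\mathbf S_2})\Big].$$

**Definition 2** *An $(\epsilon,\rho,\eta)$-instance consists of $D$, the classes, the targets, and initial sets $S_i^0\subseteq c_i$, such that:*

1. *$\Pr_D(c_1=c_2=1)\ge1/2$ and $\Pr_D(c_1\ne c_2)\le\eta$;*
2. *$D^+$ is $\epsilon$-expanding with respect to $H_1\times H_2$;*
3. *$\Pr_{D^+}(\mathbf S_1^0\vee\mathbf S_2^0)\ge\rho$.*

The learner knows the three parameters, can test membership in $S_i^0$, and draws unlabeled examples from $D$. It outputs a predictor $g(x_1,x_2)$, whose *error* is $\Pr_D(c_1=c_2\neq g)$. So it is not charged for examples on which the views disagree. When labeled examples are allowed, each reveals both $c_1(x_1)$ and $c_2(x_2)$.

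## 3 The Main Result

In the hard instance, each point is a statement about a hidden solution, and it is positive if the statement is true. The initial sets consist of tautologies. Noise occurs only where a tautology is paired with a statement that is rarely false. The remaining statements form a sequence of levels, each about twice as likely to be false as the one before. The distribution will not depend on the hidden solution at all.

### 3.1 The construction

A *game* is a bipartite multigraph with sides $V_1,V_2$ and edge set $E$, together with a set of labels for each vertex and an alphabet $\Gamma$. A label $z$ of a vertex assigns a symbol $z(e)\in\Gamma$ to every edge $e$ at that vertex. A labeling, possibly partial, *satisfies* $e$ if both endpoints are labeled and their labels assign the same symbol to $e$. We write $v_1,v_2$ for the endpoints of a uniformly random edge $e$.

**Definition 3** *A game is $\delta$-good with solution $\sigma$ if:*

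- **(G1)** *Two distinct labels of a vertex agree on at most a $\delta$ fraction of its edges.*
- **(G2)** *For all real functions $\phi_1,\phi_2$, we have $\mathrm{Cov}(\phi_1(v_1),\phi_2(v_2))\le\delta\sqrt{\mathrm{Var}\,\phi_1(v_1)\,\mathrm{Var}\,\phi_2(v_2)}$.*
- **(G3)** *The labeling $\sigma$ satisfies every edge. A partial labeling that gives no vertex $v$ the label $\sigma_v$ satisfies at most a $\delta$ fraction of the edges.*

We write $\sigma(e)$ for the symbol that $\sigma$ assigns to $e$.

**Points and classes.** A point of either view is a pair $(e,F)$ with $e\in E$ and $F\subseteq\Gamma$. It stands for the statement "$\sigma(e)\notin F$". View $i$ has a Boolean feature $(v,z)$ for each $v\in V_i$ and each label $z$ of $v$. This feature is $0$ at $(e,F)$ if $v$ is an endpoint of $e$ and $z(e)\in F$, and is $1$ otherwise.

Let $H_i$ consist of all monotone conjunctions of these features. Let $C_i$ consist of those with exactly one feature for each vertex. The target $c_i$ uses the features $(v,\sigma_v)$, so $c_i(e,F)=1$ exactly when $\sigma(e)\notin F$. The initial set $S_i^0$ consists of the points $(e,\emptyset)$.

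**Examples.** Let $J\ge0$ be the largest integer with $W:=\rho(1+\epsilon/2)^J\le1/6$. Let $L$ be the least integer $L\ge J$ with $\rho2^{-L}\le\eta$. For $0\le j\le L$ put $\theta_j=2^{-2^{j-L}}$, so that $\theta_{j+1}=\theta_j^2$ and $\theta_L=1/2$.

A *level-$j$ example* is $\langle(e,F),(e,F)\rangle$, where $e$ is uniform and each symbol is left out of $F$ independently with probability $\theta_j$. A *seed example* is a level-$0$ example in which $F$ is replaced by $\emptyset$ in one view, chosen at random.

**Weights.** Put $u_j=\frac{\epsilon\rho}{2}(1+\epsilon/2)^j$ and $t_j=\frac16\,2^{-\beta(j-J)}$. We divide a total weight of $1$ into four parts.

- *Seed part:* seed examples get weight $\rho$.
- *Rising part:* level $j$ gets weight $u_j$ for $0\le j<J$. Together with the seed part, this adds up to $W$.
- *Falling part:* level $j$ gets weight $t_j-t_{j+1}$ for $J\le j<L$, and level $L$ gets weight $t_L$. This adds up to $1/6$.
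- *Middle part:* level $J$ gets additional weight $5/6-W\ge2/3$.

The distribution $D$ picks a type of example with probability proportional to its weight divided by $\theta_j$, where $j=0$ for seed examples. The normalizing constant $Z$ lies in $[1,2]$. An example is positive in both views with probability $\theta_j$. So the positive mass is $1/Z\ge1/2$, and under $D^+$ the probability of each type equals its weight.

The targets disagree only on seed examples, with total probability
$$\rho(1/\theta_0-1)/Z\ \le\ \rho\big(2^{2^{-L}}-1\big)\ \le\ \rho2^{-L}\ \le\ \eta .$$
This verifies conditions 1 and 3 of Definition 2.

### 3.2 The distribution expands

Fix sets $S_i=h_i\cap c_i$ with $h_i\in H_i$. For a positive example of level $j$, let
$$a_j=\tfrac12\big(\Pr(\mathbf S_1)+\Pr(\mathbf S_2)\big),\qquad m_j=1-a_j,\qquad b_j=\Pr(\mathbf S_1\wedge\mathbf S_2).$$
Let $B_v$ be the set of labels other than $\sigma_v$ that the conjunction uses at $v$, and let
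$$A_i(e)=\{z(e):z\in B_{v_i}\}\setminus\{\sigma(e)\}.$$
On a positive example, $\mathbf S_i$ holds exactly when $F$ misses $A_i(e)$. Hence
$$a_j=\tfrac12\,\mathbf E\big[\theta_j^{|A_1(e)|}+\theta_j^{|A_2(e)|}\big],\qquad b_j=\mathbf E\big[\theta_j^{|A_1(e)\cup A_2(e)|}\big].$$
Since $\theta_{j+1}=\theta_j^2$, Jensen's inequality gives
$$a_j^2\le a_{j+1}\le a_j. \tag{2}$$

The first lemma says that on each level the two sets overlap hardly more than independent events would, even though the two views are identical there.

**Lemma 1** *There is a $\delta_0>0$, depending only on $\epsilon,\rho,\eta$, such that the following holds in every $\delta$-good game with $\delta\le\delta_0$. For all $S_1,S_2$ as above and all $j$, we have $b_j\le a_j^2+\rho m_0/3$.*

**Proof:** Let $p_i=\Pr(B_{v_i}\ne\emptyset)$ and $p=p_1+p_2$. For an integer $K$ to be chosen, fix $B'_v\subseteq B_v$ of size $\min(K,|B_v|)$, and put $\phi_i=\theta_j^{|B'_{v_i}|}$. There are two kinds of exceptional edge.

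First, two labels in $B'_{v_i}\cup\{\sigma_{v_i}\}$ may agree on $e$, for $i=1$ or $i=2$. By (G1), this has probability at most $K^2\delta p$.

Second, a label in $B'_{v_1}$ may agree on $e$ with a label in $B'_{v_2}$. For each $r,s\le K$, apply (G3) to the labeling that uses the $r$th element of $B'_v$ on $V_1$ and the $s$th on $V_2$, where these exist. This bounds the probability by $K^2\delta$. Both sets must also be nonempty, so (G2) bounds it by $p^2+\delta p$. It is therefore at most
$$\min(K^2\delta,\,p^2)+\delta p\ \le\ (K\sqrt\delta+\delta)p.$$

On every other edge, $|A_1\cup A_2|\ge|B'_{v_1}|+|B'_{v_2}|$. Since $\mathrm{Var}\,\phi_i\le p_i$, another use of (G2) gives
$$b_j\le \mathbf E\phi_1\,\mathbf E\phi_2+(K^2\delta+K\sqrt\delta+2\delta)p .$$

If $|B_{v_i}|\le K$ then $\phi_i\le\theta_j^{|A_i|}$, and otherwise $\phi_i\le\theta_0^K$. So $\mathbf E\phi_i\le\Pr(\mathbf S_i)+\theta_0^Kp_i$. As $\Pr(\mathbf S_1)\Pr(\mathbf S_2)\le a_j^2$, we obtain
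$$b_j\le a_j^2+\xi p,\qquad\text{where }\ \xi=\theta_0^K+K^2\delta+K\sqrt\delta+2\delta .$$

Finally, (G1) shows that $A_i(e)\neq\emptyset$ with probability at least $(1-\delta)p_i$. For $\delta\le1/2$ this gives $m_0\ge(1-\theta_0)p/4$. It suffices to choose $K$, and then $\delta_0\le 1/2$, so that $\xi\le\rho(1-\theta_0)/12$. ∎

**Lemma 2** *If the game is $\delta$-good with $\delta\le\delta_0$, then $D^+$ is $\epsilon$-expanding with respect to $H_1\times H_2$.*

**Proof:** For positive examples of each type, define
$$P=\epsilon\Pr(\mathbf S_1\wedge\mathbf S_2)-\Pr(\mathbf S_1\oplus\mathbf S_2),\qquad N=\epsilon\Pr(\overline{\mathbf S_1}\wedge\overline{\mathbf S_2})-\Pr(\mathbf S_1\oplus\mathbf S_2).$$
We must show that the weighted sum of the $P$'s, or that of the $N$'s, is at most $0$.

Every hypothesis contains the points $(e,\emptyset)$. So seed examples have $P=\epsilon a_0-m_0$ and $N=-m_0$. At level $j$,
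$$P_j=(2+\epsilon)b_j-2a_j,\qquad N_j=(2+\epsilon)(1-2a_j+b_j)-2m_j .$$
Write $\Delta=\rho m_0$. Since $2+\epsilon\le3$, Lemma 1 gives
$$P_j\le(2+\epsilon)a_j^2-2a_j+\Delta,\qquad N_j\le(2+\epsilon)m_j^2-2m_j+\Delta. \tag{3}$$
By (2), $a_j^2\le a_{j+1}$ and $m_j^2\le2m_j-m_{j+1}$ for $j<L$. Hence
$$P_j\le(2+\epsilon)a_{j+1}-2a_j+\Delta,\qquad N_j\le(2+2\epsilon)m_j-(2+\epsilon)m_{j+1}+\Delta. \tag{4}$$
In either weighted sum, the terms $\Delta$ contribute at most $\rho m_0$. The term $-m_0$ from the seed part cancels this, so we omit both below.

*Case 1: $a_J\le1/2$.* We sum the $P$'s. Since $(2+\epsilon)u_j=2u_{j+1}$, inequality (4) bounds the seed and rising parts by
$$\epsilon\rho a_0+\sum_{j<J}(2u_{j+1}a_{j+1}-2u_ja_j)=\epsilon Wa_J\le a_J/6 .$$
In the falling part $P_j\le\epsilon a_j\le a_J$, so it contributes at most $a_J/6$. By (3), $P_J\le-a_J/2$, so the middle part contributes at most $-a_J/3$. The total is at most $0$.

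*Case 2: $m_J<1/2$.* We sum the $N$'s. The definition of $\beta$ gives
$$t_j-t_{j+1}=\frac{\epsilon\,t_j}{2+2\epsilon}=\frac{\epsilon\,t_{j+1}}{2+\epsilon}.$$
By (4) and $N_L\le\epsilon m_L$, the falling part contributes at most
$$\epsilon\sum_{J\le j<L}(t_jm_j-t_{j+1}m_{j+1})+\epsilon t_Lm_L=\epsilon t_Jm_J\le m_J/6 .$$
In the rising part $N_j\le\epsilon m_j\le m_J$, so it contributes at most $m_J/6$. By (3), the middle part contributes at most $-m_J/3$. Again the total is at most $0$. ∎

### 3.3 An accurate predictor reveals the solution

From now on, fix a rational $\delta$ with $0<\delta\le\min(\delta_0,10^{-10})$. By Lemma 2, every $\delta$-good game yields an $(\epsilon,\rho,\eta)$-instance.

**Lemma 3** *Given a game and a predictor $g$, one can compute a list of at most $10^4$ labels at each vertex, in randomized time polynomial in the size of the game and the time to evaluate $g$, with the following property. If the game is $\delta$-good and $g$ has error at most $\Phi/300$, then with probability at least $0.9$, at least $1/6$ of the edges have their $\sigma$-labels listed at both endpoints.*

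**Proof:** Level $L$ has probability at least $2t_L/Z\ge t_L$ under $D$. We claim that $t_L\ge\Phi/72$. This is clear if $L=J$. Otherwise $2^{-L}>\eta/(2\rho)$, and the choice of $J$ gives $2^J>(6\rho)^{-1/\alpha}/2$. Therefore
$$t_L\ge\tfrac16\,4^{-\beta}\,6^{-\beta/\alpha}\,\Phi\ge\Phi/72 .$$
So $g$ has error at most $1/4$ on level $L$, where $F$ is a uniform subset of $\Gamma$.

Regard $F\mapsto g((e,F),(e,F))$ as a $\pm1$-valued function. Let $\hat g_e(\gamma)$ be its correlation with the $\pm1$ indicator of $\gamma\notin F$. Then $\mathbf E\,\hat g_e(\sigma(e))\ge1/2$, so $\hat g_e(\sigma(e))\ge1/4$ for at least a third of the edges.

By sampling, estimate all of these correlations to within $1/20$, with overall success probability $0.9$. Let $\Lambda_e$ be the set of symbols whose estimate is at least $1/5$. Parseval's identity gives $|\Lambda_e|\le44$, and $\sigma(e)\in\Lambda_e$ for at least a third of the edges.

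At a vertex $v$, list the labels $z$ such that $z(e)\in\Lambda_e$ on at least $1/12$ of the edges at $v$. On each side, the edges that have $\sigma(e)\in\Lambda_e$ but an unlisted $\sigma$-label make up at most $1/12$ of all edges. This leaves at least $1/3-2/12=1/6$, as required.

Suppose that $M$ labels are listed at $v$. Count the ordered pairs of them that agree on a random edge at $v$. By Cauchy–Schwarz, the expected count is at least $(M/12)^2/44$. By (G1), it is at most $M+\delta M^2$. Hence $M\le10^4$. If the hypotheses or the estimates fail, we simply truncate the lists. ∎

A *black-box learner* obtains its information about $C_i$ and $H_i$ by exchanging messages with an oracle for view $i$. The oracle can be any procedure that depends on $C_i$, $H_i$, $D$ and the initial sets. For example, it may learn from positive data, or perform ERM over $C_i$ or $H_i$. Neither the learner nor the oracles are limited in computation, and we count only the bits exchanged. The algorithm of [3] is of this form.

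**Theorem 1** *Fix $\epsilon,\rho,\eta$. For every large $n$ there is a distribution $D$, with $|X_1|=|X_2|=O(n)$, such that the following holds. A black-box learner that achieves error at most $\Phi/300$ with probability $2/3$ on all $(\epsilon,\rho,\eta)$-instances with distribution $D$ must exchange $\Omega(2^{n/2})$ bits in the worst case. This is true even if it knows $D$ and receives $\lfloor n/4\rfloor$ labeled examples.*

**Proof:** Take $|\Gamma|=\lceil4^{1/\delta}\rceil$. At most $2^n|\Gamma|^{(1-\delta)n}$ words of $\Gamma^n$ agree with a given word in more than $\delta n$ places. So greedy selection gives a set $\mathcal Z$ of $2^n$ words, any two of which agree in at most $\delta n$ places.

For nonempty $\mathcal Z_1,\mathcal Z_2\subseteq\mathcal Z$, consider the game with two vertices, $n$ parallel edges, and label sets $\mathcal Z_1$ and $\mathcal Z_2$. If $\mathcal Z_1\cap\mathcal Z_2$ is a single word, the game is $\delta$-good, with that word as its solution. The distribution and the initial sets do not depend on $\mathcal Z_1,\mathcal Z_2$, and the classes of view $i$ depend only on $\mathcal Z_i$.

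Two parties holding $\mathcal Z_1$ and $\mathcal Z_2$ need $\Omega(|\mathcal Z|)$ bits of randomized communication to distinguish $|\mathcal Z_1\cap\mathcal Z_2|=1$ from $|\mathcal Z_1\cap\mathcal Z_2|=0$ [9, 15]. Suppose that the learner exchanges at most $T$ bits. The first party simulates the learner and the first oracle, and the second party simulates the second oracle.

They draw $\lfloor n/4\rfloor$ examples and run the learner on each of the at most $2^{n/2}$ ways to label them, stopping each run after $T$ bits. For each run, the first party sends the list that Lemma 3 produces at her vertex. The second party accepts if a listed word lies in $\mathcal Z_2$.

Disjoint sets are never accepted. If there is a unique common word, the run with the correct labels lists it with probability at least $0.6$. Thus $2^{n/2}\cdot O(T+n)=\Omega(2^n)$. ∎

Since $|C_i|\le2^n$ here, supervised learning reaches the same error with $O(n/\Phi)$ labels. So on these instances, unlabeled data saves an efficient black-box learner at most a factor independent of $n$.

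We can also make the classes explicit. In a *block instance*, each view has at most $N$ Boolean variables, divided into known blocks, and every point has all of its zeros in one block. The class $H_i$ consists of all monotone conjunctions, and $C_i$ consists of those with one variable from each block. The initial sets contain only the all-ones vector. ERM over $C_i$ takes linear time, because each block can be treated separately.

**Theorem 2** *Fix rational $\epsilon,\rho,\eta$, and assume that $\mathrm{NP}\not\subseteq\mathrm{RTIME}(2^{\mathrm{polylog}\,n})$. Then no $\mathrm{poly}(N)$-time algorithm outputs a circuit of error at most $\Phi/300$ with probability $2/3$ on all block $(\epsilon,\rho,\eta)$-instances. This is true even if it receives $\mathrm{polylog}(N)$ labeled examples.*

**Proof:** By Valiant and Vazirani [17], it suffices to distinguish 3CNF formulas with exactly one satisfying assignment from unsatisfiable ones, with one-sided error. Lemma 6 in Appendix A converts a formula into a game in quasi-polynomial time. In the first case the game is $\delta$-good. In the second, no labeling satisfies more than a $\delta$ fraction of the edges. If some vertex has no labels, we reject.

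Apply the construction and replace each point by its feature vector, with one block for each vertex. In the first case this is a block $(\epsilon,\rho,\eta)$-instance. We can sample from $D$, up to negligible rounding error, without knowing $\sigma$.

Run the learner within its time bound on every labeling of its labeled sample, and apply Lemma 3 to each output. Then choose a random label from each nonempty list, and accept if more than a $\delta$ fraction of the edges are satisfied.

Unsatisfiable formulas are never accepted. When the learner and Lemma 3 succeed, the expected satisfied fraction is at least $10^{-8}/6>2\delta$, so we accept with constant probability. The whole procedure takes quasi-polynomial time, and repetition amplifies its success probability. ∎

## 4 A Matching Algorithm

We now show that $\Phi$ is the right answer. For a distribution $Q_i$ over $C_i$, let $q_i(x_i)=\Pr_{h\sim Q_i}(x_i\notin h)$. For a pair $q=(q_1,q_2)$, define its *size* and its *violation* by
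$$A(q)=\mathbf E_D[1-q_1],\qquad V(q)=\mathbf E_D\big[\,|q_1-q_2|+q_1\mathbf 1_{S_1^0}+q_2\mathbf 1_{S_2^0}\big].$$
The target pair $q^*=(1-c_1,1-c_2)$ has $V(q^*)\le\eta$. The algorithm looks for a pair of small size and small violation, and predicts positive when $q_1(x_1)<1/2$. The search is a standard use of no-regret learning.

**Lemma 4** *Suppose that $C_1,C_2$ have VC dimension at most $d$, where $d\ge1$. With $O(d/\eta^4)$ unlabeled examples and $O(1/\eta^4)$ ERM calls, one can find, with probability $0.99$, a pair $q$ with $V(q)\le3\eta$ and $A(q)\le A(q^*)+\eta$.*

**Proof:** Let $R(q)=A(q)+\max(0,V(q)-\eta)/\eta$. Since $R(q^*)=A(q^*)\le1$, it suffices to achieve $R(q)\le R(q^*)+\eta$.

Taking convex hulls does not change Rademacher complexity, and the absolute value is $1$-Lipschitz. So with probability $0.99$, a sample of size $m$ estimates $A$ and $V$ uniformly to within $O(\sqrt{d/m})$. With $m=O(d/\eta^4)$, the empirical objective $\hat R$ is uniformly within $\eta/4$ of $R$.

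Write $\hat{\mathbf E}$ for the sample average. Then $\hat R(q)$ is the maximum of
$$\hat{\mathbf E}[1-q_1]+\frac1\eta\,\hat{\mathbf E}\Big[s\,(q_1-q_2)+t\,\big(q_1\mathbf 1_{S_1^0}+q_2\mathbf 1_{S_2^0}-\eta\big)\Big]$$
over $t\in[0,1]$ and functions $s$ on the sample with $|s|\le t$. For fixed $(t,s)$, this expression is minimized over $q$ by one ERM call on each view.

Run online gradient ascent on $(t,s)$ against these best responses. In the norm $(t^2+\hat{\mathbf E}s^2)^{1/2}$, the domain has diameter $O(1)$ and the gradients have norm $O(1/\eta)$. So the average regret after $T$ rounds is $O(1/(\eta\sqrt T))$ [21]. For $T=O(1/\eta^4)$, the average $q$ of the responses therefore satisfies $\hat R(q)\le\hat R(q^*)+\eta/2$. ∎

The difficulty is that the level sets of $q_i$ need not belong to $H_i$, so Definition 1 says nothing about them. We apply it to random intersections of hypotheses instead.

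**Lemma 5** *In any $(\epsilon,\rho,\eta)$-instance, if $V(q)\le3\eta$ then $\mathbf E_{D^+}[q_1]\le400\,\Phi$.*

**Proof:** We may assume that $\Phi<1/6$, which implies $\rho\ge36\eta$. All probabilities and expectations over examples are now under $D^+$, where the violation is at most $6\eta$.

For $k\ge1$, let $S_i$ be the intersection of $c_i$ with a Poisson($k$) number of hypotheses drawn from $Q_i$. Do this independently for the two views. A point $x_i\in c_i$ lies in $S_i$ with probability $e^{-kq_i(x_i)}$. Define
$$cov(k)=\tfrac12\,\mathbf E\big[e^{-kq_1}+e^{-kq_2}\big].$$

Write $r_i=\Pr(\mathbf S_i)$ and $b=\Pr(\mathbf S_1\wedge\mathbf S_2)$. The minimum in Definition 1 equals $b-\max(0,r_1+r_2-1)$, which is at least $b-r_1r_2$. Hence
$$(2+\epsilon)b\le r_1+r_2+\epsilon r_1r_2 .$$
We average this over the random sets. By independence, the right side has mean at most $2\,cov(k)+\epsilon\,cov(k)^2$. The mean of $b$ is
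$$\mathbf E\big[e^{-kq_1}e^{-kq_2}\big]=cov(2k)-\tfrac12\mathbf E\big[(e^{-kq_1}-e^{-kq_2})^2\big]\ \ge\ cov(2k)-3k\eta ,$$
because the squared difference is at most $k|q_1-q_2|$. With $\kappa=\epsilon/(2+\epsilon)\le1/3$, we conclude that
$$cov(2k)\le\psi(cov(k))+3k\eta,\qquad\text{where }\ \psi(y)=y-\kappa y(1-y). \tag{5}$$
The slopes of $\psi$ at $0$ and $1$ are $1-\kappa=2^{-\alpha}$ and $1+\kappa=2^\beta$. This is where the exponents in (1) come from.

Let $y_0=cov(1)$ and $y_{j+1}=\psi(y_j)$. Since $\psi$ is increasing and $\frac43$-Lipschitz on $[0,1]$, induction using (5) gives $cov(2^j)\le y_j+6\cdot2^j\eta$. On the other hand, the initial sets give
$$cov(k)\ge\tfrac12\sum_i\mathbf E\big[\mathbf 1_{S_i^0}(1-kq_i)\big]\ge\rho/2-3k\eta .$$
Let $n\ge0$ be the largest integer with $2^n\le\rho/(36\eta)$. The two bounds show that $y_n\ge\rho/4$.

It remains to follow this orbit backwards. Let $G(y)=(1-y)\,y^{-\beta/\alpha}e^{-y}$. For $0<y<1$,
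$$\ln\frac{G(\psi(y))}{G(y)}=\ln(1+\kappa y)-\frac\beta\alpha\ln(1-\kappa+\kappa y)+\kappa y(1-y).$$
The right side equals $\beta\ln2$ at both $y=0$ and $y=1$. It is concave, since its second derivative is at most $\kappa^2/(1-\kappa)^2-2\kappa<0$. So $G(\psi(y))\ge2^\beta G(y)$ on $(0,1]$, and
$$1-y_0\le e\,G(y_0)\le e\,2^{-\beta n}G(y_n)\le e\Big(\frac{72\eta}{\rho}\Big)^{\beta}\Big(\frac4\rho\Big)^{\beta/\alpha}\le100\,\Phi .$$
Finally, $1-y_0\ge\frac12\mathbf E[1-e^{-q_1}]\ge\frac14\mathbf E[q_1]$. ∎

**Theorem 3** *Consider any $(\epsilon,\rho,\eta)$-instance in which $C_1,C_2$ have VC dimension at most $d$, where $d\ge1$. With probability $0.99$, the algorithm achieves error $O(\Phi)$, with an absolute constant. It uses $O(d/\eta^4)$ unlabeled examples, $O(1/\eta^4)$ ERM calls, and polynomial additional time.*

*If $\eta<\epsilon\rho/12$, then exhaustive search over $C_1\times C_2$ achieves error $O(\eta/\epsilon)$ from the same sample, with the same probability.*

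**Proof:** Let $q$ be as in Lemma 4. The predictor differs from $c_1$ with probability at most
$$2\,\mathbf E_D|q_1-q_1^*|=4\,\mathbf E_D[q_1c_1]+2\big(A(q)-A(q^*)\big)\le4\,\mathbf E_{D^+}[q_1]+6\eta. \tag{6}$$
Lemma 5 and $\eta\le\Phi$ give the first claim.

For the second, minimize $\hat R$ over single pairs $(h_1,h_2)\in C_1\times C_2$. The result also satisfies the conclusion of Lemma 4. Under $D^+$, the two hypotheses then disagree with probability at most $6\eta$, and both are positive with probability at least $\rho-6\eta>6\eta/\epsilon$. By Definition 1, both are negative with probability at most $6\eta/\epsilon$. So $\mathbf E_{D^+}[q_1]\le12\eta/\epsilon$, and (6) applies. ∎

## 5 Conclusions

Without noise, expansion with respect to the hypothesis class reduces co-training to learning on each view separately. With worst-case noise it still determines the target accurately, but the reduction loses much of its strength. In our setting, for fixed $\epsilon$ and $\rho$, exhaustive search has error $O(\eta)$, while the best efficient guarantee is $\Theta(\eta^\beta)$.

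Our hard distributions do not expand with respect to arbitrary sets, and all of their noise lies next to the initial sets. A theorem that confirms the more hopeful prediction of [3] must therefore assume something further, such as expansion for a richer family of sets or a restriction on where the noise lies.

## A Good games from formulas

The construction follows the usual algebraic PCPs [1, 11, 14] and uses Shen's linearization operator [16]. We give it in full because (G3) requires the entire proof to be unique, and not just the satisfying assignment. The notation in this appendix is local to it.

We use the line-point test in the following form [8, Theorem 1.5]. There is an absolute constant $c>0$ such that the following holds for every finite field $\mathbb F$, all $m,d$, and all $\nu>\nu_0>(d/|\mathbb F|)^c$. Let $T:\mathbb F^m\to\mathbb F$, and suppose that each line carries a polynomial of degree at most $d$. If $T$ agrees with this polynomial at a random point of a random line with probability at least $\nu$, then $T$ agrees with some polynomial of total degree at most $d$ on at least a $\nu-\nu_0$ fraction of $\mathbb F^m$.

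**Lemma 6** *For every constant $\delta>0$, a 3CNF formula on $n$ variables can be converted into a game in time $2^{\mathrm{polylog}\,n}$, with the following properties. If the formula has exactly one satisfying assignment, the game is $\delta$-good. If it has none, every labeling satisfies at most a $\delta$ fraction of the edges.*

**Proof:** *Polynomial identities.* By adding variables with forced values, assume that $n=2^\ell$ and that $n$ is large. Let $s=3\ell+3$. A string $y=(y^1,y^2,y^3,b_1,b_2,b_3)\in\{0,1\}^s$ names the clause "variable $y^r$ equals $b_r$ for some $r\le3$". For each variable, add a clause saying that it equals $0$ or $1$. Let $\chi$ be the multilinear extension of the indicator of the set of clauses.

Put $m=s+1$ and $d=3s+1$. Let $\mathbb F$ be a prime field with $d^3\le|\mathbb F|\le2d^3$.

For a polynomial $g(t,y)$ on $\mathbb F^m$, write $g_j(y)=g(j,y)$ for $-1\le j\le s$, and $f(y^1)=g_{-1}(y^1,0)$. Let $\lambda_{-1},\dots,\lambda_s$ be the Lagrange basis for the nodes $-1,\dots,s$. For a polynomial $p(y)$, let
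$$\mathcal L_jp=(1-y_j)\,p|_{y_j=0}+y_j\,p|_{y_j=1},$$
where $y_j$ is the $j$th coordinate of $y$. Call $g$ *valid* if it satisfies these identities:

- $g(t,y)=\sum_j\lambda_j(t)g_j(y)$;
- $g_{-1}(y)=f(y^1)$, and $g_{-1}=\mathcal L_jg_{-1}$ for $1\le j\le\ell$;
- $g_0(y)=\chi(y)\prod_{r=1}^3(f(y^r)-b_r)$;
- $g_j=\mathcal L_jg_{j-1}$ for $1\le j\le s$, and $g_s=0$.

The identities say that $f$ is multilinear, that $g$ is determined by $f$, and that $g_0$ vanishes on $\{0,1\}^s$. So valid polynomials correspond one-to-one to satisfying assignments, and they have total degree at most $d$.

Checking all the identities at a point $w\in\mathbb F^m$ requires the values of $g$ at $k=O(s)$ points $P_1(w),\dots,P_k(w)$. If $g$ has degree at most $d$, each identity has degree at most $4d$. By the Schwartz–Zippel lemma, an invalid $g$ of degree at most $d$ passes the check at a random $w$ with probability at most $4d/|\mathbb F|$.

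*The game.* Let $\gamma_w$ be the curve of degree less than $k$ with $\gamma_w(j)=P_j(w)$ for $1\le j\le k$, and let $Z(a)=\prod_{j=1}^k(a-j)$. A left vertex is a triple $(w,u,v)$ of points of $\mathbb F^m$. It defines the surface
$$M(a,b)=\gamma_w(a)+Z(a)\,u+b\,v .$$
Its labels are the polynomials in $(a,b)$ of total degree at most $dk$ and of degree at most $d$ in $b$, whose values at $(1,0),\dots,(k,0)$ pass the check at $w$.

The right vertices are the points of $\mathbb F^m$, each with label set $\Gamma=\mathbb F$. For each $(a,b)$ with $Z(a)\ne0$, an edge joins $(w,u,v)$ to $M(a,b)$. A left label assigns its value at $(a,b)$ to this edge, and a right label assigns itself. The game can be written down in time $2^{\mathrm{polylog}\,n}$.

Distinct left labels agree on at most a $2dk/|\mathbb F|=o(1)$ fraction of their edges, and distinct right labels never agree. This gives (G1).

For (G2), take two independent edges $(a,b)$ and $(a',b')$ at a random left vertex. Their right endpoints are uniform. They are also independent unless $(Z(a),b)$ and $(Z(a'),b')$ are proportional, which has probability $1/|\mathbb F|$. So $\mathrm{Var}(\mathbf E[\phi_2\mid v_1])\le\mathrm{Var}(\phi_2)/|\mathbb F|$, and (G2) follows by Cauchy–Schwarz.

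If there is a valid polynomial $g^*$, let $\sigma$ use $g^*\circ M$ on the left and the values of $g^*$ on the right. This labeling satisfies every edge.

*Soundness.* Suppose that a partial labeling satisfies more than a $\delta$ fraction of the edges. Suppose also that either there is no valid polynomial, or there is exactly one and the labeling avoids $\sigma$ everywhere. We derive a contradiction.

The right labels form a partial function $T$ on $\mathbb F^m$. Let $\mathcal G$ be the set of polynomials of degree at most $d$ that agree with $T$ on at least a $\delta/8$ fraction of $\mathbb F^m$. Distinct polynomials of this degree agree on an $o(1)$ fraction of points, so inclusion–exclusion gives $|\mathcal G|\le16/\delta$. No member of $\mathcal G$ is valid, because $T$ never agrees with $g^*$.

Fix $g\in\mathcal G$, and consider a satisfied edge whose right endpoint has $T=g$. If the left label is $g\circ M$, then $g$ passes the check at $w$. Otherwise two distinct polynomials of degree at most $dk$ agree at $(a,b)$. So these edges form at most a $(4d+2dk)/|\mathbb F|=o(1)$ fraction of all edges.

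Now erase $T$ wherever it agrees with a member of $\mathcal G$. At least a $3\delta/4$ fraction of the edges remain satisfied, and $T$ has agreement below $\delta/8$ with every polynomial of degree at most $d$.

Fill in the undefined values of $T$ at random. By Hoeffding's inequality, its agreement with a fixed polynomial exceeds $\delta/4$ with probability $\exp(-\Omega(\delta^2|\mathbb F|^m))$. There are at most $|\mathbb F|^{(d+1)^m}$ polynomials of degree at most $d$. So some completion of $T$ has agreement at most $\delta/4$ with all of them.

For fixed $a$ with $Z(a)\ne0$, and conditioned on $v\ne0$, the map $b\mapsto M(a,b)$ traces a uniformly random line. The left label restricts to a polynomial of degree at most $d$ on this line. Hence the completed $T$ passes the line-point test with probability at least $\delta/2$ when each line carries its best-fitting polynomial. Taking $\nu=\delta/2$ and $\nu_0=\delta/8$ gives a polynomial with agreement at least $3\delta/8$, a contradiction. ∎
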